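# Approximability of budgeted cooperative item collecting problems via quasi-random linearity tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, the approximability of problem CIC (cooperative item collecting) is studied for instances with unit costs, in which at most a fixed fraction $\beta\le 1/2$ of the players may be reversed and at most $k$ players signal each item. Assuming that NP has no deterministic subexponential time algorithms, the best polynomial time approximation ratio is shown to be $\rho^k$ up to a factor $2^{O(\sqrt k)}$. Here $\rho=\beta$ if only one signal color is rewarded, and $\rho=\sqrt{\beta(1-\beta)}$ if both are. The hardness comes from a new quasi-random probabilistically checkable proof (PCP). A subexponential time reduction turns a Boolean formula into a linearity test with $r(r+1)/2$ queries. If the formula is satisfiable, some nearly balanced labeling almost always passes the test. Otherwise, the answers of every labeling are nearly independent. The case $r=2$ gives a quasi-random PCP with three queries. As a further consequence, maximum balanced biclique cannot be approximated within $N^{1-\varepsilon}$ unless NP has randomized subexponential time algorithms.

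**Key words**: Engineering optimization, Directed bipartite graphs, Budget constraint, Hardness of approximation, Quasi-random PCPs

## 1. Introduction

In this paper, we consider problem CIC of Karuno and Tanaka (2017). Players send blue or red signals to items, and a player can be reversed at a cost. An item is collected when all of its signals have the same color. Karuno and Tanaka proved NP-hardness, tested greedy heuristics with budgets equal to fixed fractions of the total cost, and asked for the approximability. For unit costs and a budget fraction $\beta\le1/2$, we determine the exponential rate at which the best ratio decays with the number $k$ of signals per item. The hardness part assumes $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, where $\mathrm{SUBEXP}=\bigcap_{\eta>0}\mathrm{DTIME}(2^{n^\eta})$.

Without the budget, the problem is a Boolean constraint satisfaction problem, and the best ratio has order $k/2^k$ (see Chan, 2016; Bakshi, 2026). A budget is harder to exploit in a reduction, because a solution may spend all of it on a small part of the instance. One needs hard instances in which no set of players contains unusually many items. Feige (2002) obtained them from an average-case hypothesis. Khot (2006) obtained them from the randomized version of our assumption, by his quasi-random PCP. That verifier gains a factor of about two over the random value, however many queries it makes. Khot and Saket (2016) reached arbitrarily large constant gaps for bipartite expansion. Under the Small-Set Expansion Hypothesis, Ghoshal and Lee (2022) proved hardness of order $k^3\beta^{k-1}\log(1/\beta)$ for densest subhypergraph with small $\beta$. This corresponds to our one-color case, and its lower order factor is sharper than ours.

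Our main theorem makes the graph test of Samorodnitsky and Trevisan (2000) quasi-random. With $k$ queries, it gains a factor $2^{k-O(\sqrt k)}$ over the random value. It also works with three queries and almost perfect completeness. To our knowledge, neither conclusion was known under a worst-case time assumption.

Several ingredients are borrowed. Like Khot (2006), we start from the minimum distance problem and encode it algebraically. Grassmann graphs were used in PCPs by Khot et al. (2017), and expanding systems of linear relations were studied by Golowich (2023). We symmetrize a product over its coordinates as Raghavendra et al. (2012) do, and we use the analysis of the graph test by Håstad and Wigderson (2003). The new ingredient is a chain of families of lines in the space of alternating tensors, with geometrically increasing frequencies. It links the hard equations to an expanding family while keeping the whole system an expander.

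We first state the main theorem and derive the hardness results. We then give a greedy algorithm with the matching rate. The main theorem is proved in the Appendix.

## 2. Problem Description

### 2.1. Basic Notations and Terminologies

An instance has a set $I$ of $m$ items, a set $J$ of $n$ players, profits $p_i>0$, costs $c_j>0$ and a budget $b$. Player $j$ initially sends blue signals to a set $B_j\subseteq I$ and red signals to a disjoint set $R_j\subseteq I$. Every player sends a signal, and every item receives one.

A *reversing vector* $x\in\{0,1\}^n$ exchanges the two colors for each player with $x_j=1$. It is *feasible* if $\sum_j c_jx_j\le b$. Let $f_B(x)$ (resp., $f_R(x)$) be the total profit of the items whose signals are all blue (resp., all red). The objective is to maximize

$$f(x)=(1-\lambda)f_B(x)+\lambda f_R(x). \tag{1}$$

An algorithm has *ratio* $\alpha$ if it always returns a feasible $x$ with $f(x)\ge\alpha f^*$, where $f^*$ is the optimal value.

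Fix rationals $0<\beta\le1/2$ and $0\le\lambda\le1$. Problem $\mathrm{CIC}(k,\beta,\lambda)$ consists of the instances with $c_j=1$, $b=\lfloor\beta n\rfloor$ and at most $k$ signals per item. We define

$$\rho=\begin{cases}\beta&\text{if }\lambda\in\{0,1\},\\ \sqrt{\beta(1-\beta)}&\text{if }0<\lambda<1.\end{cases}\tag{2}$$

### 2.2. Linearity Tests

Let $E_r$ be the family of one-element and two-element subsets of $\{1,\dots,r\}$. An *$r$-test* on a finite set $\Omega$ is an explicitly listed distribution of tuples $(u_e)_{e\in E_r}$ in which each $u_e$ is uniform on $\Omega$.

Let $z_1,\dots,z_r$ be independent and uniform in $\mathbb F_2^h$, and put $z_e=\sum_{s\in e}z_s$. A test is *$(h,\varepsilon)$-linear* if, for some labeling $\sigma:\Omega\to\mathbb F_2^h$, the law of $(\sigma(u_e))_e$ is within total variation distance $\varepsilon$ of the law of $(z_e)_e$.

A test is *$\varepsilon$-quasi-random* if all functions $g_e:\Omega\to[0,1]$ satisfy

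$$\Bigl|\,\mathbb E\prod_{e\in E_r}g_e(u_e)-\prod_{e\in E_r}\mathbb E\,g_e(u_e)\Bigr|\le\varepsilon. \tag{3}$$

We may replace the elements of $\Omega$ by copies, choosing a copy independently at every occurrence. Both properties are preserved. For Eq. (3), this follows by averaging $g_e$ over the copies.

## 3. Complexity Results

**Theorem 1.** Fix integers $r\ge2$ and $h\ge1$, and reals $\varepsilon,\eta>0$. There is a deterministic algorithm which maps a SAT formula of size $n_0$ to an $r$-test in $2^{O(n_0^\eta)}$ time. The test is $(h,\varepsilon)$-linear if the formula is satisfiable, and $\varepsilon$-quasi-random otherwise.

**Proof.** See Appendix. □

For $r=2$ and $h=1$, the test is a system of equations $\sigma(u)+\sigma(u')+\sigma(u'')=0$ over $\mathbb F_2$. In the first case, a nearly balanced assignment satisfies almost all of them. In the second case, every set of density $\theta$ contains a fraction $\theta^3\pm\varepsilon$ of the triples.

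### 3.1. Inapproximability of Problem CIC

**Theorem 2.** There is a constant $c=c(\beta,\lambda)$ such that, for every $k\ge2$, problem $\mathrm{CIC}(k,\beta,\lambda)$ has no polynomial time algorithm with ratio $c^{\sqrt k}\rho^k$, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

**Proof.** Choose $h$ with $\beta/2\le2^{-h}<\beta$, and apply Theorem 1 with $r$ as specified below and $\varepsilon$ sufficiently small.

The players are the elements of $\Omega$. Each tuple of positive probability becomes an item, with that probability as its profit. Some positions $e$ are declared red and some blue, and player $u_e$ sends the item the color of $e$. We delete an item if it would receive both colors from one player, since such a tuple can never be monochromatic. By taking copies, we may assume that $n$ is large and that each player occurs in a tuple with distinct entries.

In the linear case, we reverse the players with $\sigma(u)=0$. Their density is at most $2^{-h}+\varepsilon$, so this solution is feasible.

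Suppose first that $\lambda=0$. Take $r=\lceil\sqrt{2k}\rceil$, and declare $k$ positions red. In the linear case, the event $z_1=\dots=z_r=0$ gives $f^*\ge(\beta/2)^r-\varepsilon$. In the quasi-random case, Eq. (3) gives $f^*\le\beta^k+\varepsilon$. For $\lambda=1$, exchange the colors.

Suppose next that $0<\lambda<1$. Take $r=2\lceil\sqrt{k/2}\rceil+2$, and divide $\{1,\dots,r\}$ into two equal halves. Declare red $\lfloor k/2\rfloor$ pairs lying within a half, and declare blue $\lfloor k/2\rfloor$ pairs meeting both halves. Fix a nonzero $w\in\mathbb F_2^h$. If $z_s=0$ on the first half and $z_s=w$ on the second, then all signals of the item become blue. Hence the linear case has

$$f^*\ge(1-\lambda)\bigl((\beta/2)^r-\varepsilon\bigr).$$

In the quasi-random case, reversing a fraction $\theta\le\beta$ of the players gives

$$f(x)\le(\theta(1-\theta))^{\lfloor k/2\rfloor}+\varepsilon\le(\beta(1-\beta))^{\lfloor k/2\rfloor}+\varepsilon.$$

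For each $\lambda$, the quotient of the two bounds is less than $c^{\sqrt k}\rho^k$ for a suitable $c$. An algorithm with that ratio would decide SAT in $2^{O(n_0^\eta)}$ time for every $\eta>0$. □

### 3.2. Balanced Bicliques

The balanced biclique problem asks for a largest $K_{s,s}$ in a bipartite graph with $N$ vertices on each side. Khot (2006) proved hardness within some small power of $N$ under the assumption below. Manurangsi (2018) obtained $N^{1-\varepsilon}$ from the Small-Set Expansion Hypothesis. The usual randomized product gives this factor from Theorem 1.

**Corollary 1.** For every $0<\varepsilon<1$, maximum balanced biclique has no polynomial time approximation within a factor $N^{1-\varepsilon}$, unless $\mathrm{NP}\subseteq\bigcap_{\eta>0}\mathrm{BPTIME}(2^{n^\eta})$.

**Proof.** Put $\varepsilon'=\varepsilon/3$ and $\delta_2=4^{-1/\varepsilon'}$. Choose $r$ so large that

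$$\delta_1:=2(1-\delta_2)^{r(r+1)/2}\le2^{-(r+1)/\varepsilon'}.$$

Apply Theorem 1 with $h=1$ and error $\delta_1/2$. We may assume that $|\Omega|$ is large. Put $N=\lceil|\Omega|^{1/\varepsilon'}\rceil$, and let $s_i$ be the least integer with $\delta_i^{s_i}\le1/N$.

Sample $N$ left vertices, each the union of $s_1$ independent tuples. Sample $N$ right vertices, each a set of $s_2$ independent uniform elements of $\Omega$. Join two vertices if they are disjoint.

In the linear case, let $S=\sigma^{-1}(0)$. A left vertex lies in $S$ with probability at least $2^{-(r+1)s_1}\ge(\delta_1/N)^{\varepsilon'}$. A right vertex avoids $S$ with probability at least $4^{-s_2}\ge(\delta_2/N)^{\varepsilon'}$. With high probability, there is therefore a balanced biclique of size at least a constant times $N^{1-\varepsilon'}$.

In the quasi-random case, fix any $S\subseteq\Omega$. If its density is at most $1-\delta_2$, a left vertex lies in $S$ with probability at most $1/N$. Otherwise, a right vertex avoids $S$ with probability at most $1/N$. The corresponding count reaches $|\Omega|$ with probability at most $1/|\Omega|!$.

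The left vertices of a biclique lie in their union $S$, and its right vertices avoid $S$. A union bound over the $2^{|\Omega|}$ sets shows that, with high probability, all balanced bicliques have size less than $|\Omega|\le N^{\varepsilon'}$. □

## 4. A Greedy Algorithm

The rate in Theorem 2 is attained by the method of conditional expectations. Let $n_1=n_1(k,\beta)$ be a sufficiently large constant.

**Procedure** GREEDY-E

Input: An instance of $\mathrm{CIC}(k,\beta,\lambda)$.
Output: A feasible reversing vector $x$.

Step 1. If $n<n_1$, return an optimal solution found by enumeration.

Step 2. For $j=1,\dots,n$, consider the vectors with exactly $b$ ones which agree with the values already fixed. Among the values of $x_j$ occurring in them, fix one that maximizes the mean of $f$ over the remaining vectors.

**Theorem 3.** Procedure GREEDY-E runs in polynomial time. Its ratio is at least $\rho^k/2$ if $\lambda\in\{0,1\}$, and at least $\sqrt{\lambda(1-\lambda)}\,\rho^k$ otherwise.

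**Proof.** Each conditional mean is a weighted sum of $2m$ hypergeometric probabilities, so it can be computed in polynomial time. The mean never decreases in Step 2.

Consider an item with $a$ initial red signals and $a'$ initial blue signals, where $a+a'\le k$. For $n\ge n_1$, a uniform vector with $b$ ones earns from it, in expectation, at least

$$\tfrac12p_i\bigl[(1-\lambda)\beta^a(1-\beta)^{a'}+\lambda\beta^{a'}(1-\beta)^a\bigr].$$

The bracket is at least $\beta^k$. By the inequality of arithmetic and geometric means, it is also at least $2\sqrt{\lambda(1-\lambda)}\,(\beta(1-\beta))^{k/2}$. The theorem follows from $f^*\le\sum_ip_i$. □

## 5. Concluding Remarks

In this paper, we constructed a quasi-random version of the graph test by a deterministic subexponential time reduction. For unit costs and $\beta\le1/2$, it identifies the base of the best approximation ratio for problem CIC, provided that $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. For $\beta<1/2$, the base jumps from $\beta$ to $\sqrt{\beta(1-\beta)}$ as soon as both colors are rewarded.

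A factor $2^{O(\sqrt k)}$ remains between Theorems 2 and 3. Our analysis controls only Fourier coefficients, and control of higher uniformity norms would be a natural way to reduce this factor. It would also be interesting to make the reduction polynomial.

## Appendix: A Proof of Theorem 1

We may assume that $\varepsilon<1$ is rational and that $n_0$ is large, since small formulas can be padded. Put

$$\zeta=\frac{\varepsilon}{|E_r|},\qquad \gamma=\frac{\zeta^7}{2^{20}},\qquad L=\Bigl\lceil\frac{36\ln(8/\zeta)}{\gamma}\Bigr\rceil,\qquad \delta=\frac{\zeta}{2L}.$$

Let $K$ be a field of characteristic two and order $q\ge\max\{2^h,20/\gamma\}$. A constant $t$ will be chosen from $\delta$ and $\eta$, and a constant $T$ will be chosen last. Implicit constants may depend on all of these parameters, but not on the formula.

We use three published results.

* **Minimum distance** (Cheng and Wan, 2012; Austrin and Khot, 2014). For every constant $\Gamma$, it is NP-hard under deterministic reductions to distinguish binary linear codes of distance at most a given $d$ from those of distance greater than $\Gamma d$.
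* **Linearity testing** (Blum et al., 1993). If a map between finite abelian groups fails additivity on a fraction $\phi$ of the pairs, it differs from some homomorphism on a fraction $O(\phi)$ of the points.
* **Concentration** (Rao, 2011). Consider a two-prover one-round game of value $\omega$, with answer sets of bounded size. For fixed $\xi>0$, the probability of winning at least $(\omega+\xi)T$ rounds of its $T$-fold parallel repetition tends to zero as $T\to\infty$. The convergence is uniform over such games and over strategies.

We also use an elementary fact. A nonzero polynomial over $K$ which is affine in each of $s$ blocks of variables is nonzero at a random point with probability at least $2^{-s}$.

### A.1. Equations on Alternating Forms

**Lemma 1.** There are constants $t\ge2$ and $\kappa>0$ for which the following can be constructed in $2^{O(n_0^\eta)}$ time: a $K$-space $V$ of dimension $O(n_0^\eta)$, and two lists $W_0,W_1$ of linearly independent $t$-tuples in $V$. The lists have length $2^{O(\dim V)}$, and $\dim V\to\infty$ as $n_0\to\infty$. Moreover:

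(a) If the formula is satisfiable, some nonzero alternating $t$-linear form on $V$ vanishes on all of $W_0$ and on all but a fraction $\delta$ of $W_1$.

(b) Otherwise, every nonzero alternating $t$-linear form is nonzero on at least a fraction $\kappa$ of $W_0$, or on at least a fraction $1/8$ of $W_1$.

**Proof.** Start with the minimum distance problem for an integer $\Gamma\ge2/\delta$. Let $u$ be a constant. By adding message bits, each repeated $\Gamma d+1$ times, we may assume that the code has dimension $N^u\ge n_0$.

Select its coordinates pairwise independently, each with a probability which is a power of $1/2$ in $[1/(\Gamma d),2/(\Gamma d))$. Sum the selected coordinates with coefficients from a polynomial size sample space in which every nonzero parity equals one with probability at least $1/4$ (Naor and Naor, 1993). List all outcomes as the rows of a binary matrix $A$ acting on messages.

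If the formula is satisfiable, some $z\ne0$ has $(Az)_i\ne0$ for at most a fraction $2/\Gamma\le\delta$ of the rows. Otherwise, for every binary $z\ne0$, the second moment bound shows that a nonzero coordinate is selected with probability at least $1/2$. Thus at least $1/8$ of the entries of $Az$ are nonzero. The same holds for $z$ over $K$, by expanding $z$ in an $\mathbb F_2$-basis of $K$.

Index the columns by $[N]^u$ and the rows by a subset of $[N']^u$. We can take $N,N'=O(n_0^{c/u})$, where $c$ depends only on $\delta$. Choose $u\ge3c/\eta$, and put $t=u+1$.

Let $o_s\in K^{N'}$ and $x_s,y_s\in K^N$, for $1\le s\le u$, be blocks of variables. Regard $z$ as a multilinear polynomial $z(y)$, and regard $A$ as a multilinear polynomial $A(o,x)$, with missing rows equal to zero. Put

$$V_0=K^2,\qquad V_s=K^{1+N'}\otimes K^{1+N}\otimes K^N,\qquad V=V_0\oplus\dots\oplus V_u,$$

and write $[o_s,x_s,y_s]=(1,o_s)\otimes(1,x_s)\otimes y_s\in V_s$.

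A multilinear form on $V_0\times\dots\times V_u$ corresponds to a pair of polynomials $P_0,P_1$, affine in each $o_s$ and $x_s$ and linear in each $y_s$. The correspondence is that its value at

$$\bigl((\xi_0,\xi_1),[o_1,x_1,y_1],\dots,[o_u,x_u,y_u]\bigr) \tag{4}$$

is $\xi_0P_0+\xi_1P_1$. Summing over permutations of the arguments extends such a form to an alternating form on $V$. The extension vanishes on tuples drawn from the summands with some summand repeated.

The list $W_0$ gives equal weight to each of the following finitely many kinds of tuples. All unspecified vectors are uniform.

1. For each non-injective choice of $t$ summands, take one vector from each chosen summand.
2. For each of the $2u$ blocks $o_s,x_s$, take Eq. (4) with $(\xi_0,\xi_1)=(1,0)$, and replace the leading $1$ of that block by $0$.
3. Take Eq. (4) with $(\xi_0,\xi_1)=(A(o,x),1)$.

If an alternating form vanishes on all these tuples, then it is the extension of a pair

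$$P_0=z(y),\qquad P_1=A(o,x)z(y) \tag{5}$$

for some $z$. Indeed, the first kinds remove the other components, the second kinds make $P_0$ independent of $o$ and $x$, and the third determines $P_1$. Conversely, these extensions vanish on all the tuples.

For any other alternating form, consider the first kind on which it does not vanish identically. Its value there is a nonzero polynomial affine in each of at most $3t$ blocks. Hence it is nonzero on a constant fraction $\kappa$ of $W_0$. Deleting the linearly dependent tuples can only increase this fraction.

For each row $(i_1,\dots,i_u)$ of $A$, let $W_1$ contain the tuple consisting of $(0,1)\in V_0$ and the vectors

$$\sum_{j=1}^N[\mathbf e_{i_s},\mathbf e_j,\mathbf e_j]\in V_s\qquad(1\le s\le u),$$

where the $\mathbf e_j$ are unit vectors. These tuples are linearly independent. On them, the form given by Eq. (5) takes the values $(Az)_i$. This proves (a) and (b). □

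### A.2. Tables

Let $X$ consist of the decomposable elements of $\bigwedge^tV$, including $0$, together with new symbols $\langle w,\xi\rangle$. Here $w$ is an entry of $W_0$ or $W_1$, and $\xi\in K^*$. Let $X_0$ and $X_1$ be the sets of symbols from the two lists.

The group $K^*$ acts on $X$ by multiplication, on the second entry in the case of a symbol. An alternating form $F$ defines a function on $X$, with $F(\langle w,\xi\rangle)=\xi F(w)$.

A *table* is a map $\tau:K^2\to X$, sampled as follows. Choose a family $s\in\{1,\dots,t+1\}$ with probability $\pi_s$ proportional to $q^{2s}$. Choose one of the two lists with probability $1/2$, and a uniform entry $w=(w_1,\dots,w_t)$ of it. Choose independent uniform vectors $a_1,\dots,a_t,a'\in V$. For $s\le t$, put

$$\tau(y_1,y_2)=a_1\wedge\dots\wedge a_{s-1}\wedge(y_1w_s+y_2a')\wedge w_{s+1}\wedge\dots\wedge w_t, \tag{6}$$

except that for $s=1$ and $y_1\ne0$ we put $\tau(y_1,0)=\langle w,y_1\rangle$. For $s=t+1$, put

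$$\tau(y_1,y_2)=a_1\wedge\dots\wedge a_{t-1}\wedge(y_1a_t+y_2a').$$

For every table and every alternating $F$, the map $F\circ\tau$ is linear. A table fails to be injective with probability at most $(t+1)q^{t-\dim V}$.

Let $\mu_0$ be the law of $\langle w,\xi\rangle$ with $\xi$ uniform in $K^*$. For $1\le s\le t$, let $\mu_s$ be the law of $a_1\wedge\dots\wedge a_s\wedge w_{s+1}\wedge\dots\wedge w_t$. Put $\mu_{t+1}=\mu_t$, and let $\mathbf 1_0$ be the point mass at $0$. For uniform $y\in K^2$, the law of $\tau(y)$ is

$$\mu=\frac1{q^2}\mathbf 1_0+\sum_{s=1}^{t+1}\pi_s\Bigl(\frac{q-1}{q^2}\mu_{s-1}+\frac{q-1}{q}\mu_s\Bigr). \tag{7}$$

In particular, $\mu(X_0)=\mu(X_1)=\nu$, where $\nu=\pi_1(q-1)/(2q^2)$ is a constant.

**Lemma 2.** Every $g:X\to\mathbb R$ satisfies $\operatorname{Var}_\tau\bigl(\mathbb E_y\,g(\tau(y))\bigr)\le\gamma\,\mathbb E_\mu g^2$.

**Proof.** Write $Q=\mathbb E_\mu g^2$, $Q_s=\mathbb E_{\mu_s}g^2$ and $\bar g=\mathbb E_{\mu_t}g$. Equation (7) gives

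$$\sum_{s=1}^{t+1}\pi_sQ_{s-1}\le2qQ,\qquad Q_t\le2Q. \tag{8}$$

Let $H(\tau)$ be the mean of $g(\tau(y))$ over $y\ne0$. Since $\tau(0)=0$ for all tables, it suffices to bound $\mathbb E(H-\bar g)^2$.

In a family $s\le t$, a fraction $1/(q+1)$ of the nonzero $y$ have $y_2=0$. Separating these and using Jensen's inequality, we obtain

$$\mathbb E\bigl[(H-\bar g)^2\mid s\bigr]\le3(q^{-2}Q_{s-1}+Q_s+Q_t).$$

We have $\pi_s=q^{-2}\pi_{s+1}$ and $\sum_{s\le t}\pi_s\le q^{-2}$. By Eq. (8), these families contribute at most $3(4Q/q+2Q/q^2)\le14Q/q$.

For family $t+1$, define $g^\circ(a_1,\dots,a_t)=\mathbb E_{\xi\in K^*}\,g(\xi a_1\wedge\dots\wedge a_t)$. This function is invariant under $GL_t(K)$. Its Fourier coefficients, indexed by $t$-tuples of linear functionals on $V$, are therefore constant on $GL_t(K)$-orbits.

Averaging over $a_t$ retains only the tuples whose last functional is zero. In any nonzero orbit, their proportion is at most $(q^{t-1}-1)/(q^t-1)\le1/q$. Hence

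$$\mathbb E_{a_1,\dots,a_{t-1}}\bigl(\mathbb E_{a_t}\,g(a_1\wedge\dots\wedge a_t)\bigr)^2\le\bar g^2+Q_t/q. \tag{9}$$

Two independent nonzero points $y,y'$ are proportional with probability $1/(q+1)$. Otherwise, the last factors of $\tau(y)$ and $\tau(y')$ are independent and uniform, and Eq. (9) applies. The mean of $H$ in this family is $\bar g$, so its variance there is at most $2Q_t/q\le4Q/q$.

The total is at most $18Q/q\le\gamma Q$. □

**Lemma 3.** Suppose that the formula is unsatisfiable. There is an integer constant $C\ge1$ such that every $\sigma:X\to K$ satisfies

$$\mu(\sigma\ne0)\le\frac8\nu\,\mu(X_1\cap\{\sigma\ne0\})+C\phi,$$

where

$$\phi=\Pr_\tau[\sigma\circ\tau\text{ is not linear}]+\mu(X_0\cap\{\sigma\ne0\}).$$

**Proof.** By increasing $C$, we may assume that $\phi$ is smaller than any prescribed positive constant. In particular, $\sigma(0)=0$.

We first record the usual multilinearity test. Suppose that a function on $V^j$ is linear on a random two-dimensional table in any one argument, except with probability $O(\phi)$. Then it is $O(\phi)$-close to a multilinear form.

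This is proved by induction on $j$, the case $j=0$ being trivial. For each value $a$ of the last argument, choose a nearest $(j-1)$-linear form $F_a$. The mean distance is $O(\phi)$. Distinct multilinear forms differ on a constant fraction of the inputs. Hence each of the identities $F_{a+a'}=F_a+F_{a'}$ and $F_{\xi a}=\xi F_a$, for $\xi\in K^*$, fails with probability $O(\phi)$.

By linearity testing, $a\mapsto F_a$ is $O(\phi)$-close to an additive map $\Lambda$. For small $\phi$, the additive map $a\mapsto\Lambda(\xi a)-\xi\Lambda(a)$ vanishes on more than half of $V$, and so it is zero. Thus $\Lambda$ is $K$-linear, which completes the induction.

Family $t+1$ and the symmetry of the wedge product show that this test applies to $\sigma(a_1\wedge\dots\wedge a_t)$. Let $F$ be the resulting multilinear form.

The wedge product is unchanged when $a_i$ is replaced by $a_i+a_j$, for $i\ne j$. Therefore $F$, with $a_j$ in both positions $i$ and $j$, vanishes with probability $1-O(\phi)$. This expression is quadratic in $a_j$ and linear in the other arguments. If it were nonzero, it would be nonzero with probability at least $2^{-t}$. Hence $F$ is alternating.

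Put $d_s=\mu_s(\sigma\ne F)$, so that $d_t=O(\phi)$. In a table of family $s\le t$, both $\tau(0,1)$ and $\tau(1,1)$ have law $\mu_s$. If $\sigma\circ\tau$ is linear and agrees with $F\circ\tau$ at these two points, it agrees on the whole table. Consequently,

$$d_{s-1}\le\phi/\pi_s+2d_s,$$

and Eq. (7) gives $\mu(\sigma\ne F)=O(\phi)$.

If $F=0$, the lemma follows. Suppose that $F\ne0$. It cannot be nonzero on a fraction $\kappa$ of $W_0$, since this would give $\phi\ge\kappa\nu-O(\phi)$. By Lemma 1(b), we obtain $\mu(X_1\cap\{\sigma\ne0\})\ge\nu/8-O(\phi)$. The right-hand side of the asserted inequality is then at least one for large $C$. □

### A.3. The Reduction

Let $T$ be a large constant, and put $\theta=L/(\nu T)\le1$. We define a random operation on $v\in X^T$, called *noise*. It selects every coordinate lying in $X_0$, and selects each coordinate lying in $X_1$ independently with probability $\theta$. It then replaces the scalar of every selected symbol by a uniform element of $K^*$. The noise preserves $\mu^T$ and commutes with permutations of the coordinates.

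Let $\Omega$ be the set of multisets of $T$ elements of $X$. Sample independent tables $\boldsymbol\tau=(\tau_1,\dots,\tau_T)$ and independent uniform points $y^1,\dots,y^r\in(K^2)^T$. Write $\boldsymbol\tau(y)=(\tau_i(y_i))_{i\le T}$. For each $e\in E_r$, apply independent noise to

$$\boldsymbol\tau\Bigl(\sum_{s\in e}y^s\Bigr),$$

and let $u_e$ be the resulting multiset.

All $u_e$ have the same law, whose probabilities have a common denominator $2^{O(\dim V)}$. Replace each multiset by a number of copies proportional to its probability. The marginals become uniform, and the whole distribution can be listed in $2^{O(n_0^\eta)}$ time. It suffices to verify the two required properties before copying.

Suppose that the formula is satisfiable. Take $F$ from Lemma 1(a), and label a multiset by $\sum_iF(v_i)$. Before the noise, the labels are values of the linear functional $y\mapsto\sum_iF(\tau_i(y_i))$. This functional is zero with probability at most $(1-2^{-t-1})^T\le\varepsilon/2$. When it is nonzero, its values at $y^1,\dots,y^r$ are independent and uniform in $K$.

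The noise changes a given label with probability at most $T\nu\theta\delta=L\delta$. It therefore changes some label with probability at most $\varepsilon/2$. Composing the labeling with an additive surjection $K\to\mathbb F_2^h$ shows that the test is $(h,\varepsilon)$-linear.

### A.4. The Unsatisfiable Case

Let $g:X^T\to[0,1]$ be symmetric. Let $G(v)$ be the mean of $g$ after applying noise to $v$, minus $\mathbb E_{\mu^T}g$. Then $G$ is symmetric, has mean zero, and satisfies $|G|\le1$.

Put $\chi(\xi)=(-1)^{\operatorname{Tr}\xi}$. For a tuple $\ell=(\ell_1,\dots,\ell_T)$ of linear functionals on $K^2$, the corresponding Fourier coefficient of $G\circ\boldsymbol\tau$ is

$$\widehat G_{\boldsymbol\tau}(\ell)=\mathbb E_y\,G(\boldsymbol\tau(y))\,\chi\Bigl(\sum_i\ell_i(y_i)\Bigr).$$

**Lemma 4.** If the formula is unsatisfiable and $T$ is a sufficiently large constant, then every such $G$ satisfies $\mathbb E_{\boldsymbol\tau}\max_\ell|\widehat G_{\boldsymbol\tau}(\ell)|\le\zeta$.

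**Proof.** Suppose otherwise. Call $\boldsymbol\tau$ *good* if the maximum is at least $\zeta/2$. This happens with probability at least $\zeta/2$. Fix a maximizing $\ell$ for each $\boldsymbol\tau$. We write $|\cdot|$ for the number of nonzero coordinates of a tuple.

*Step 1. Short lists.* For $v\in X^T$ and $\alpha\in K^T$, put

$$\widetilde G(v,\alpha)=\mathbb E_{\xi\in(K^*)^T}\,G(\xi_1v_1,\dots,\xi_Tv_T)\,\chi\Bigl(\sum_i\xi_i\alpha_i\Bigr).$$

Call $\alpha$ *heavy for $v$* if $|\widetilde G(v,\alpha)|\ge\zeta/4$.

The functions $\xi\mapsto\chi(\sum_i\xi_i\alpha_i)$ are unit vectors. Their pairwise inner products have absolute value at most $1/(q-1)\le\zeta^2/32$. If $v$ has $M'$ heavy tuples, the Cauchy–Schwarz inequality applied to their signed sum gives

$$(M'\zeta/4)^2\le M'+M'^2\zeta^2/32.$$

Hence $M'\le M:=32/\zeta^2$.

Put $\ell(y)=(\ell_i(y_i))_i$. Rescaling each $y_i$ by a uniform nonzero scalar gives

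$$\widehat G_{\boldsymbol\tau}(\ell)=\mathbb E_y\,\widetilde G(\boldsymbol\tau(y),\ell(y)).$$

For good $\boldsymbol\tau$, the tuple $\ell(y)$ is therefore heavy for $\boldsymbol\tau(y)$ with probability at least $\zeta/4$.

*Step 2. The effect of the noise.* Suppose that the noise selects a coordinate $i$ with $\alpha_i\ne0$. Its output is then independent of $\xi_i$, while $\mathbb E\chi(\xi_i\alpha_i)=-1/(q-1)$. Thus

$$|\widetilde G(v,\alpha)|\le\Pr[\text{no such coordinate is selected}]+\frac1{q-1}.$$

For heavy $\alpha$, this probability is at least $\zeta/8$. It follows that the support of $\alpha$ contains no coordinate with $v_i\in X_0$, and at most $\ln(8/\zeta)/\theta$ coordinates with $v_i\in X_1$.

*Step 3. Large supports.* Averaging over a table preserves constants and means. By Lemma 2, it has squared norm at most $\gamma$ on functions of mean zero. The orthogonal decomposition of a product space gives the same bound for its $T$th tensor power. Applying this to each component, every vector-valued function $\psi$ on $X^T$ satisfies

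$$\mathbb E_{\boldsymbol\tau}\|\mathbb E_y\psi(\boldsymbol\tau(y))\|^2\le\|\mathbb E\psi\|^2+\gamma\,\mathbb E\|\psi\|^2. \tag{10}$$

Taking $\psi=G$ shows that $\boldsymbol\tau$ is good with $\ell=0$ with probability at most $4\gamma/\zeta^2\le\zeta/8$.

Next take

$$\psi(v)=\sum_{\substack{\alpha\text{ heavy for }v\\0<|\alpha|\le\gamma T}}\frac{\mathbf 1_{\operatorname{supp}\alpha}}{\sqrt{|\alpha|}}\in\mathbb R^T.$$

We have $\|\psi\|\le M$, and the entries of $\psi$ sum to at most $M\sqrt{\gamma T}$. Since $G$ is symmetric, all entries of $\mathbb E\psi$ are equal. Hence $\|\mathbb E\psi\|^2\le\gamma M^2$, and the right-hand side of Eq. (10) is at most $2\gamma M^2$.

Suppose that $\boldsymbol\tau$ is good and $0<|\ell|\le\gamma T$. The support of $\ell(y)$ is contained in that of $\ell$, and

$$\mathbb E_y\bigl(1-|\ell(y)|/|\ell|\bigr)=1/q. \tag{11}$$

Whenever $\ell(y)$ is heavy, the inner product of $\psi(\boldsymbol\tau(y))$ with the unit vector $\mathbf 1_{\operatorname{supp}\ell}/\sqrt{|\ell|}$ is at least $|\ell(y)|/|\ell|$. This inner product is always nonnegative. Therefore

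$$\|\mathbb E_y\psi(\boldsymbol\tau(y))\|\ge\zeta/4-1/q\ge\zeta/8.$$

By Eq. (10), such $\boldsymbol\tau$ have probability at most $2\gamma M^2/(\zeta/8)^2=\zeta/8$.

Thus, with probability at least $\zeta/4$, the tuple $\boldsymbol\tau$ is good and $|\ell|>\gamma T$. For these $\boldsymbol\tau$, Eq. (11) shows that $|\ell(y)|<|\ell|/2$ has probability at most $2/q\le\zeta/8$. We conclude that

$$\Pr\bigl[\ell(y)\text{ is heavy for }\boldsymbol\tau(y)\text{ and }|\ell(y)|\ge\gamma T/2\bigr]\ge\zeta^2/32. \tag{12}$$

*Step 4. A two-prover game.* A referee samples one table $\tau$ and one uniform $y\in K^2$. The first prover receives $\tau$ and answers with a linear functional $\ell$ on $K^2$. The second receives $v=\tau(y)$ and answers with $\alpha\in K$. With brackets denoting indicators, define two scores:

$$S_1=[\alpha\ne0]\bigl(1-\lceil8/\nu\rceil[v\in X_1]-C[v\in X_0]\bigr),$$

$$S_2=-Cq^2\,[\text{no }y'\text{ has }\tau(y')=v\text{ and }\ell(y')=\alpha].$$

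Let the second prover use a labeling $\sigma$. If $\tau$ is injective and $\sigma\circ\tau$ is not linear, every answer $\ell$ is penalized with probability at least $q^{-2}$. Lemma 3 therefore gives

$$\mathbb E(S_1+S_2)\le C\Pr[\tau\text{ is not injective}]\le\gamma/16 \tag{13}$$

for large $n_0$.

To obtain an ordinary game, let $D=\max\{\lceil8/\nu\rceil,Cq^2\}$. The referee also chooses uniform $j\in\{1,2\}$ and $d\in\{-D+1,\dots,D\}$, and tells both to the first prover. The provers win if $S_j\ge d$.

This extra information does not help the first prover. His answer does not affect $S_1$, and for $j=2$ an answer minimizing the probability of a penalty is optimal for every $d$. For answers that ignore $j$ and $d$, the winning probability is $1/2+\mathbb E(S_1+S_2)/(4D)$. By Eq. (13), the value of the game is at most $1/2+\gamma/(64D)$. Neither the game nor $D$ depends on $T$.

In the $T$-fold repetition, let the first prover answer with the tuple $\ell$ fixed for $\boldsymbol\tau$. Let the second answer with a uniformly chosen heavy tuple for $v$, if one exists. By Eq. (12), with probability at least $\zeta^2/(32M)$ he chooses $\alpha=\ell(y)$, and this tuple is heavy with $|\alpha|\ge\gamma T/2$.

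On this event, all scores $S_2$ vanish. By Step 2, the total score is at least

$$\frac{\gamma T}2-\frac9\nu\cdot\frac{\ln(8/\zeta)}\theta\ge\frac{\gamma T}4.$$

Conditionally on the tables, points and answers, the rounds are won independently. The expected number of wins on this event is at least $T/2+\gamma T/(16D)$. For large $T$, Hoeffding's inequality shows that at least $T/2+\gamma T/(32D)$ rounds are won with conditional probability at least $1/2$.

The provers thus exceed the value of the game by $\gamma/(64D)$ per round, with probability at least $\zeta^2/(64M)$. This probability is independent of $T$, which contradicts the concentration bound for a sufficiently large constant $T$. □

It remains to prove Eq. (3). Regard each $g_e$ as a symmetric function on $X^T$, and let $G_e$ be the associated function above. Since the noises are independent,

$$\mathbb E\prod_eg_e(u_e)=\mathbb E_{\boldsymbol\tau}\,\mathbb E_{y^1,\dots,y^r}\prod_e\Bigl(\mathbb Eg_e+G_e\bigl(\boldsymbol\tau(\textstyle\sum_{s\in e}y^s)\bigr)\Bigr).$$

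Every factor lies in $[0,1]$. We replace the factors by their means $\mathbb Eg_e$ one at a time, beginning with the two-element sets.

For $e=\{s,s'\}$, fix $\boldsymbol\tau$ and all points except $y^s$ and $y^{s'}$. The other factors form a product $\Phi(y^s)\Phi'(y^{s'})$ with $|\Phi|,|\Phi'|\le1$. By Fourier expansion and Parseval's identity,

$$\bigl|\mathbb E\,G_e(\boldsymbol\tau(y^s+y^{s'}))\,\Phi(y^s)\,\Phi'(y^{s'})\bigr|\le\max_\ell\bigl|\widehat{(G_e)}_{\boldsymbol\tau}(\ell)\bigr|.$$

By Lemma 4, this replacement changes the expectation by at most $\zeta$.

After all two-element sets have been treated, the remaining factors are independent given $\boldsymbol\tau$. Each further replacement changes the expectation by at most $\mathbb E_{\boldsymbol\tau}|\widehat{(G_e)}_{\boldsymbol\tau}(0)|\le\zeta$. The total change is at most $|E_r|\zeta=\varepsilon$, which proves Theorem 1. □
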